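\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}

\title{Sharp Variation Thresholds for Over-smoothing in Operator-inconsistent Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) with one message passing operator over-smooths at the rate of the spectral gap. A network whose operators change with depth can be much slower, and known general bounds charge it the total variation of its stationary distributions. We determine how much change is really needed. For attention with bounded symmetric scores, we first show that total variation can be replaced by $p$-variation if and only if $p<2$. The resulting bound holds on every graph and allows arbitrary weights and Lipschitz activations. Next we also measure the stationary edge flows, in $q$-variation. Linear message passing then keeps a rate of the order of the gap, up to a cost given by the two variations, if and only if $1/p+1/q>1/2$. When one regularly varying gauge $\Phi$ measures both, the exact condition is $\int_0^1 t\,\Phi(t)^{-1/2}dt<\infty$. In particular, scores that are H\"older continuous in depth with exponent above $1/4$ give the same order of decay as graph convolution. Finally, we show that without symmetry the classical exponent $1$ cannot be improved. The results apply to time-inhomogeneous Markov chains in general, with constants independent of the number of states.
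\end{abstract}

\section{Introduction}

Graph neural networks update each node by averaging over its neighbors \cite{KW,GAT}. Repeated averaging makes the node representations indistinguishable, which is known as \emph{over-smoothing} \cite{Li}. For a graph convolution network (GCN) the speed of this process is governed by the spectral gap $\gamma$ of the random walk on the graph \cite{OS}.

Zhao, Wang, Han and Guo \cite{Z} call a GNN \emph{operator-inconsistent} if its message passing operator changes from layer to layer, as it does under attention. They model such a network by a time-inhomogeneous Markov chain. The Dobrushin--Isaacson--Madsen theorem \cite{IM} assumes that the stationary distributions of such a chain satisfy $\sum_l\|\pi_{l+1}-\pi_l\|<\infty$. Zhao et al.\ note that attention may violate this condition, and propose to fight over-smoothing by keeping the operators in motion. Wu et al.\ \cite{Wu} later proved that, under boundedness assumptions, attention still over-smooths in the limit. The limit can be very far away, however. Answering a question of Saloff-Coste and Z\'u\~niga \cite{SZ1,SZ2}, Huang \cite{Hu} found reversible kernels on a path of length $N$, all close to the simple walk, whose product needs $e^{cN}$ steps to forget its starting point.

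The question raised by \cite{Z} is therefore a quantitative one: \emph{how much must the operators change before a network can smooth more slowly than a GCN?} Bounds in terms of $\gamma$ are known when the kernels share a stationary distribution \cite{SaZ}, when the unknown laws of the chain stay comparable to a fixed measure \cite{SZ2}, and when the stationary measures increase with time \cite{DHZ,Mo}. Rescaling the measures reduces a general sequence to the last case. This gives a contraction factor of the form
\begin{equation}\label{classical}
\exp\Big(-c\gamma L+\sum_{l<L}\|\log\pi_{l+1}-\log\pi_l\|_\infty\Big)
\end{equation}
after $L$ layers. As in the classical theorem, every change is charged in proportion to its size.

We show that for reversible operators this charge is far too high, and we find the exact range of charges that are valid. The operators need not be close to one another, and they may change on many depth scales at once.

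\medskip\noindent\textbf{Contribution.}
\begin{itemize}
\item We replace the sum in \eqref{classical} by the $p$-variation, for any $p<2$. This holds for nonlinear networks, and the edge flows may change arbitrarily within fixed bounds (Section \ref{s41}).
\item For linear message passing we prove a bound in terms of the $p$-variation of the stationary distributions and the $q$-variation of the flows, whenever $1/p+1/q>1/2$ (Section \ref{s42}).
\item We construct counterexamples for all other exponents, including those on the critical line. For a single gauge we obtain a necessary and sufficient integral test (Section \ref{s43}).
\item We show that for non-reversible operators no exponent $p>1$ is possible (Section \ref{s44}).
\end{itemize}

Several tools come from other subjects. We use Young's inequality for $p$-variation \cite{Yo}; the $p$-variation of weights was used in \cite{BFT} to study the stability of residual networks. Fractional Sobolev norms in time are standard in the theory of non-autonomous parabolic equations, where H\"older exponent $1/2$ is the threshold for maximal regularity \cite{DZ,Fa}. A measurable mass coefficient together with a Lipschitz form is treated in \cite{ADLO}. In our problem both are rough. The counterexamples superpose travelling waves, each of which transports mass as in the stochastic Stokes drift \cite{JL}, and use the two opposite drifts of \cite{Hu}.

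\medskip\noindent\textbf{Notation.}
Let $\V$ be a finite set of at least two nodes. Let $P$ be an irreducible transition matrix on $\V$, reversible with respect to a probability $\pi$, with $P(u,u)\ge\rho>0$ for all $u$. Its flow is $Q(u,v)=\pi(u)P(u,v)$, and its edges are the pairs $u\ne v$ with $Q(u,v)>0$. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\Var$ for the inner product, norm and variance under $\pi$. For a scalar or vector valued function $f$, put
\[
\D(f)=\tfrac12\sum_{u,v}Q(u,v)|f(v)-f(u)|^2 .
\]
The spectral gap $\gamma\le2$ is the largest constant with $\gamma\Var(f)\le\D(f)$ for all $f$. The positive constants $c,C$ may change from line to line. They never depend on the number of nodes, on $\gamma$ or on the depth.

\section{Preliminaries}

This section fixes the model and records two classical inequalities.

\subsection{Graph Neural Networks}

The main example of $P$ is the walk $\tilde D^{-1}\tilde A$ on a connected graph with self-loops, which underlies GCN. If the maximum degree is $d$, then $\rho=1/(d+1)$. The residual operator $(I+D^{-1}A)/2$ has $\rho=1/2$ on every graph.

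An \emph{attention matrix} with scores $\phi_l$ is
\begin{equation}\label{att}
P_l(u,v)=\frac{P(u,v)e^{\phi_l(u,v)}}{Z_l(u)},\qquad Z_l(u)=\sum_vP(u,v)e^{\phi_l(u,v)} .
\end{equation}
For $P=\tilde D^{-1}\tilde A$ this is the usual softmax over neighbors. The network computes
\begin{equation}\label{net}
H_l(u)=\sigma_l\Big(\sum_vP_l(u,v)H_{l-1}(v)\Big),\qquad l=1,\dots,L .
\end{equation}
Here $\sigma_l$ is an $s_l$-Lipschitz map between Euclidean spaces, which contains the weights, bias and activation of layer $l$. Our upper bounds hold for each realized sequence $(P_l)$, so the scores may depend on the features.

\subsection{Over-smoothing}

We measure over-smoothing by the decay of $\Var(H_L)$ relative to the gain $\prod_ls_l^2$. If $P_l=P$ for all $l$, the decay is at least as fast as $e^{-c\gamma L}$. As in \cite{Z}, \emph{linear message passing} means the map $f\mapsto P_L\cdots P_1f$ obtained by omitting the $\sigma_l$. For this map, over-smoothing is the loss of memory that \cite{SZ1} calls merging.

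\subsection{Results on Markov Chains and Variation}

\begin{lemma}\label{diss}
Let $K$ be a transition matrix with stationary distribution $\nu$, and suppose that $\Lambda^{-1}Q(u,v)\le\nu(u)K(u,v)\le\Lambda Q(u,v)$ for all $u,v$. Then for every vector valued $H$,
\[
\sum_u\nu(u)\big(K|H|^2-|KH|^2\big)(u)\ge2\rho\Lambda^{-3}\D(H).
\]
\end{lemma}

Indeed, the bracket equals $\frac12\sum_{v,v'}K(u,v)K(u,v')|H(v)-H(v')|^2$. Keep the terms with $v=u$ or $v'=u$, and use $K(u,u)\ge\rho\Lambda^{-2}$. Applying the lemma at each layer and changing the measure between layers gives \eqref{classical}. Reversibility is not needed for this.

A \emph{gauge} is an increasing bijection $\Phi$ of $[0,\infty)$. The $\Phi$-variation of a finite sequence $x$ in a normed space is
\[
V_\Phi(x)=\max_{l_0<l_1<\dots<l_r}\ \sum_{i=1}^r\Phi\big(\|x_{l_i}-x_{l_{i-1}}\|\big).
\]
We write $V_p$ when $\Phi(t)=t^p$. Variation is superadditive over index intervals that overlap at most in their endpoints.

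\begin{lemma}[Young's inequality \cite{Yo}]\label{young}
Let $1\le p<2$. For functions $a_1,\dots,a_n$ and $g_0,\dots,g_n$ on $\V$,
\[
\Big|\sum_{l=1}^n\langle a_l-a_1,\,g_l-g_{l-1}\rangle\Big|\le C_p\,V_p(a)^{1/p}\,V_2(g)^{1/2},
\]
where $a$ is measured in $L^\infty$ and $g$ in $L^1(\pi)$.
\end{lemma}

Young's proof applies to any bounded bilinear pairing. One removes partition points one at a time. When $r$ intervals remain, some removal changes the sum by at most $Cr^{-1/p-1/2}V_p(a)^{1/p}V_2(g)^{1/2}$, and these errors are summable.

\section{Measuring operator inconsistency}

In this section we attach two sequences to a network and state the problem precisely.

\subsection{Symmetric attention and reversible chains}

Let $\R(\Lambda)$ be the set of transition matrices $K$ that are reversible with respect to a probability $\nu$ satisfying the flow bounds of Lemma \ref{diss}. For $P_l\in\R(\Lambda)$ we write $\pi_l$ for the stationary distribution and $Q_l(u,v)=\pi_l(u)P_l(u,v)$ for the flow. Then $\Lambda^{-1}\le\pi_l/\pi\le\Lambda$, and the nonzero eigenvalues of $I-P_l$ lie in
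\begin{equation}\label{spec}
[\,\Lambda^{-2}\gamma,\ 2-2\rho\Lambda^{-2}\,].
\end{equation}
So each member of $\R(\Lambda)$, if used at every layer, smooths at a rate of order $\gamma$. Any further delay is caused by inconsistency alone.

If the scores in \eqref{att} are symmetric and $|\phi_l|\le B$, then $\pi_l\propto\pi Z_l$, $Q_l\propto Qe^{\phi_l}$ and $P_l\in\R(e^{2B})$. This is the case in which the formula for $\pi_l$ in \cite[Section 4.3.2]{Z} is valid. It covers cosine attention and dot-product attention with tied queries and keys. It also covers scores $g(v)$ that depend only on the sender, since $g(u)+g(v)$ gives the same matrix. The scores of \cite{GAT} are not symmetric in general; we return to asymmetric scores in Section \ref{s44}.

\subsection{Smoothing pairs}

For $P_1,\dots,P_L$, let $V_\Phi(\pi)$ be the $\Phi$-variation of $(\log\pi_l)$ in the maximum norm over nodes. Let $V_\Psi(Q)$ be the $\Psi$-variation of $(\log Q_l)$ in the maximum norm over edges. For symmetric attention, both distances between layers $k$ and $l$ are at most $2\|\phi_k-\phi_l\|_\infty$.

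\begin{definition}\label{def}
A pair of gauges $(\Phi,\Psi)$ is \emph{smoothing} if for all $\rho,\Lambda$ there are $c,C>0$ with the following property. For every $P$ there is $A<\infty$ such that
\[
\Var(P_L\cdots P_1f)\le A\exp\big(-c\gamma L+CV_\Phi(\pi)+CV_\Psi(Q)\big)\Var(f)
\]
for all $L$, all $f$ and all $P_1,\dots,P_L\in\R(\Lambda)$. We write $(p,q)$ for $(t^p,t^q)$, and $q=\infty$ means that the term $V_\Psi(Q)$ is omitted.
\end{definition}

For a smoothing pair, a network that smooths much more slowly than a GCN must spend variation at least of order $\gamma$ per layer. We let $A$ depend on the graph because this makes the negative results stronger. In the positive results $A$ is explicit.

\section{Markov analysis of operator-inconsistent models}

We give the upper bounds in Sections \ref{s41} and \ref{s42}, and show that they are optimal in Sections \ref{s43} and \ref{s44}. Proofs are in the Appendix.

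\subsection{Variation of the stationary distributions}\label{s41}

Like the classical condition, the first theorem looks only at the stationary distributions.

\begin{theorem}\label{A}
Let $1\le p<2$ and $P_1,\dots,P_L\in\R(\Lambda)$. Then the network \eqref{net} satisfies
\[
\Var(H_L)\le C\Big(\prod_{l=1}^Ls_l^2\Big)\exp\big(-c\gamma L+CV_p(\pi)\big)\Var(H_0),
\]
where $c,C$ depend only on $p,\rho,\Lambda$.
\end{theorem}

For example, suppose that $\log\pi_l$ moves back and forth along a segment of length $a$ with period $\tau$. Formula \eqref{classical} charges about $a/\tau$ per layer, while Theorem \ref{A} charges about $a^p/\tau$.

The reason is that features cannot move without dissipating energy, so that their quadratic variation across depth is bounded. A change of the measure gains variance only if the features move before the change is undone. Young's inequality bounds the total gain.

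\subsection{Variation of the stationary distributions and the flows}\label{s42}

If the flows have some regularity, the stationary distributions may be much rougher. To see this we use a measure of smoothness that lies between the variance and the Dirichlet energy. For $0<s<1$ put
\[
|f|_s^2=\langle f,(I-P)^sf\rangle,\qquad\text{so that}\qquad\gamma^s\Var(f)\le|f|_s^2\le2\Var(f).
\]

\begin{theorem}\label{B}
Let $0<s<1$, and let $\Phi,\Psi$ be gauges with
\begin{equation}\label{int}
\int_0^1\frac{t\,dt}{\Phi(t)^{1-s}}<\infty,\qquad\int_0^1\frac{t\,dt}{\Psi(t)^{s}}<\infty .
\end{equation}
Then for all $P_1,\dots,P_L\in\R(\Lambda)$ and all $f$,
\[
|P_L\cdots P_1f|_s^2\le C\exp\big(-c\gamma L+CV_\Phi(\pi)+CV_\Psi(Q)\big)|f|_s^2 ,
\]
where $c,C$ depend only on $s,\Phi,\Psi,\rho,\Lambda$. In particular $(\Phi,\Psi)$ is smoothing, with $A=C\gamma^{-s}$.
\end{theorem}

Taking $s=1/2$ and $\Phi(t)=\Psi(t)=t^{1/\theta}$ gives the following consequence for attention.

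\begin{corollary}\label{holder}
Let $1/4<\theta\le1$. Suppose that the scores are symmetric, $|\phi_l|\le B$, and $\|\phi_k-\phi_l\|_\infty\le B(|k-l|/L)^\theta$ for all $k,l\le L$. Then
\[
\Var(P_L\cdots P_1f)\le C\gamma^{-1/2}e^{-c\gamma L}\Var(f),
\]
where $c,C$ depend only on $\theta,B,\rho$.
\end{corollary}

Such a network is over-smoothed once $L$ is a large multiple of $\gamma^{-1}\log(4/\gamma)$. Under the same hypotheses, \eqref{classical} gives no decay until $L$ is of order $\gamma^{-1/\theta}$.

\subsection{Exact criteria}\label{s43}

We now show that the exponents above cannot be improved. Call a gauge \emph{regular} if it is regularly varying at $0$, that is, if $\Phi(\lambda t)/\Phi(t)\to\lambda^p$ as $t\to0$ for some $p\in[1,\infty)$ and all $\lambda>0$.

\begin{theorem}\label{C}
Assume one of the following.
\begin{itemize}
\item[(a)] $\Phi$ and $\Psi$ are regular and $\sum_{j\ge0}2^j\,\Phi^{-1}(4^{-j})\,\Psi^{-1}(4^{-j})=\infty$.
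\item[(b)] $\Phi(t)=t^2$ and the term $V_\Psi(Q)$ is omitted.
\end{itemize}
Let $\varepsilon>0$, let $N$ be large enough, and let $P=\tilde D^{-1}\tilde A$ on the path $\{-N,\dots,N\}$. There are attention matrices $P_1,P_2,\dots$ with symmetric scores bounded by $\varepsilon$ such that, for $f(x)=\operatorname{sgn}x$ and every $L$,
\[
V_\Phi(\pi)+V_\Psi(Q)\le\varepsilon\gamma L\qquad\text{and}\qquad\Var(P_L\cdots P_1f)\ge c\,e^{-\varepsilon\gamma L}.
\]
Here $c$ is an absolute constant. In particular $(\Phi,\Psi)$ is not smoothing.
\end{theorem}

The construction superposes waves of many frequencies. Their drifts add up, while the variation of the sum is comparable to that of a single wave. Combining the three theorems gives our main conclusion.

\begin{corollary}[Exact criteria]\label{main}\leavevmode
\begin{itemize}
\item[(1)] For $1\le p<\infty$ and $1\le q\le\infty$, the pair $(p,q)$ is smoothing if and only if
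\[
\frac1p+\frac1q>\frac12 .
\]
\item[(2)] For a regular gauge $\Phi$, the pair $(\Phi,\Phi)$ is smoothing if and only if
\[
\int_0^1\frac{t\,dt}{\sqrt{\Phi(t)}}<\infty .
\]
\end{itemize}
\end{corollary}

For instance, a gauge equal to $t^4\log^k(1/t)$ near $0$ passes the test in (2) exactly when $k>2$.

\subsection{Asymmetric attention}\label{s44}

Without reversibility, a steady circulation can move the features at almost no cost in energy. The classical exponent is then the right one.

\begin{proposition}\label{asym}
Let $P=\tilde D^{-1}\tilde A$ on the cycle of length $N$, with $N$ large. There are non-reversible attention matrices $P_1,P_2,\dots$ that satisfy the flow bounds of Lemma \ref{diss} with $\Lambda=2$ and have the following properties.
\begin{itemize}
\item[(1)] The flows on the edges do not depend on $l$.
\item[(2)] For every $p>1$ and every $L$, $V_p(\pi)\le C_pN^{1-p}(\log N)^{2p}\,\gamma L$.
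\item[(3)] For all $L\le\exp(c\log^2N)$, two rows of $P_L\cdots P_1$ are at total variation distance at least $1/2$.
\end{itemize}
\end{proposition}

Hence for $p>1$ the inequality of Definition \ref{def} fails for non-reversible operators, even if $A$ is allowed to be any polynomial in $N$.

\section{Conclusion and Discussion}

We have determined how much operator inconsistency is needed to delay over-smoothing. The answer is summarized by three critical exponents.

\begin{center}
\begin{tabular}{lll}
\toprule
Operators & Measured in $p$-variation & Bound holds exactly for\\
\midrule
general & stationary distributions & $p=1$\\
reversible & stationary distributions & $p<2$\\
reversible & stationary distributions and flows & $p<4$\\
\bottomrule
\end{tabular}
\end{center}

For symmetric attention, divergence of $\sum_l\|\pi_{l+1}-\pi_l\|$ is thus far from enough to delay over-smoothing. The examples that do achieve a delay move the measures and the flows together, in a fixed phase relation.

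Some limitations remain. Theorem \ref{A} covers nonlinear networks, but Theorem \ref{B} is proved only for linear message passing. All feature channels share one operator per layer, and the constants depend on $\rho$ and $\Lambda$. The scores in our examples are prescribed, and we make no claim that training finds them.

\section*{Appendix}
\subsection*{Proofs}

Both upper bounds start with the same reduction. Fix $\varepsilon>0$ and split the layers greedily into maximal consecutive blocks whose variation is at most $\varepsilon$. Each block except the last exceeds this budget when the next layer is added. By superadditivity there are at most $1+V/\varepsilon$ blocks, where $V$ is the variation of the whole sequence. It therefore suffices to prove a contraction factor $Ce^{-c\gamma n}$ for a block of $n$ layers with sufficiently small variation.

\bigskip\noindent\textbf{Proof of Theorem \ref{A}.}
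The claim is trivial if some $s_l=0$. Otherwise, dividing $H_l$ by $s_1\cdots s_l$, we may assume that every $\sigma_l$ is $1$-Lipschitz. Put $w_l=\pi_l/\pi\in[\Lambda^{-1},\Lambda]$. For $r<t$ and a sequence $g$ of real functions, define
\[
\delta(r,t)=V_p(w_{r+1},\dots,w_t)^{1/p},\qquad W_g(r,t)=V_2(g_r,\dots,g_t)^{1/2},
\]
in $L^\infty$ and $L^2(\pi)$ respectively. We have $\|w_k-w_l\|_\infty\le\Lambda\|\log\pi_k-\log\pi_l\|_\infty$. So we may work on a block $1,\dots,n$ with $\delta(0,n)\le\delta_0$, where $\delta_0$ is a small constant. Lemma \ref{young}, applied to $(g_l^2)$, gives
\begin{equation}\label{Y}
\Big|\sum_{l=r+1}^t\langle w_l,g_l^2-g_{l-1}^2\rangle-\langle w_{r+1},g_t^2-g_r^2\rangle\Big|\le C\,\delta(r,t)\,W_g(r,t)\max_{r\le l\le t}\|g_l\| .
\end{equation}

\emph{Step 1: dissipation controls quadratic variation.} Let $h_l=P_lh_{l-1}$ for $r<l\le t$, and put $E(r,t)=\sum_{l=r+1}^t\D(h_{l-1})$. We claim that
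\begin{equation}\label{qv}
W_h(r,t)^2\le CE(r,t).
\end{equation}
Take $r\le r'<t'\le t$. Choose $k\in[r',t'-1]$ minimizing $\D(h_k)$, and set $g_l=h_l-h_k$. Let $\D_l(\cdot,\cdot)$ be the Dirichlet form of $P_l$. It is symmetric and comparable to $\D$. For $r'<l\le t'$,
\[
\langle w_l,g_l^2-g_{l-1}^2\rangle=-\D_l(h_{l-1},\,h_l+h_{l-1}-2h_k).
\]
The spectral theorem gives $\D_l(h_l)\le\D_l(h_{l-1})$, and the choice of $k$ gives $\D(h_k)\le\D(h_{l-1})$. By Cauchy--Schwarz the displayed term is at most $C\D(h_{l-1})$ in absolute value. Now apply \eqref{Y} on $[r',k]$ and on $[k,t']$. Since $g_k=0$ and $\|g_l\|\le W_h(r',t')$, we get
\[
\|h_{t'}-h_{r'}\|^2\le2\|g_{t'}\|^2+2\|g_{r'}\|^2\le CE(r',t')+C\delta_0W_h(r',t')^2 .
\]
Summing over a partition of $[r,t]$ yields $W_h(r,t)^2\le CE(r,t)+C\delta_0W_h(r,t)^2$. This proves \eqref{qv} for small $\delta_0$.

\emph{Step 2: an increment bound.} Lemma \ref{diss} gives $\langle w_l,h_{l-1}^2-h_l^2\rangle\ge c\D(h_{l-1})$. Write $W=W_h(r,t)$. By \eqref{qv} and \eqref{Y},
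\[
cW^2\le\langle w_{r+1},h_r^2-h_t^2\rangle+C\delta(r,t)\,W(\|h_r\|+W).
\]
Absorbing the terms that contain $W$ on the right, we obtain
\begin{equation}\label{inc}
c\|h_t-h_r\|^2\le\langle w_{r+1},h_r^2-h_t^2\rangle+C\delta(r,t)^2\|h_r\|^2 .
\end{equation}

\emph{Step 3: the nonlinear network.} Let $z_0$ be the $\pi$-mean of $H_0$, and put $z_l=\sigma_l(z_{l-1})$ and $f_l=|H_l-z_l|$. Then
\[
0\le f_l\le|P_l(H_{l-1}-z_{l-1})|\le P_lf_{l-1}.
\]
By Lemma \ref{diss},
\[
d_l:=\langle w_l,f_{l-1}^2-f_l^2\rangle\ge c\D(H_{l-1})\ge c\gamma\Var(H_{l-1}).
\]
Given $r<t$, let $h$ be the linear solution with $h_r=f_r$. Then $0\le f_t\le h_t$, so $(h_t-f_t)^2\le h_t^2-f_t^2$. Integrating this against $w_{r+1}$ and adding \eqref{inc} shows that \eqref{inc} also holds with $f$ in place of $h$, with a smaller $c$. Put $M=\max_l\|f_l\|$. Together with \eqref{Y}, this gives
\[
c\|f_t-f_r\|^2\le\sum_{l=r+1}^td_l+C\delta(r,t)W_f(r,t)M+C\delta(r,t)^2M^2 .
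\]
Let $S=\sum_{l\le n}d_l$ and $W=W_f(0,n)$. Since $p<2$, the sum of $\delta(r,t)^2$ over a partition of $[0,n]$ is at most $\delta_0^2$. Summing the last inequality and using Cauchy--Schwarz, we get
\[
cW^2\le S+C\delta_0WM+C\delta_0^2M^2 .
\]
As $M\le\|f_0\|+W$, it follows for small $\delta_0$ that $W^2+M^2\le C(S+\|f_0\|^2)$. Finally, \eqref{Y} on $[0,n]$ gives
\[
S\le\Lambda\|f_0\|^2+C\delta_0WM\le C\|f_0\|^2+C\delta_0S .
\]
Hence $S+M^2\le C\|f_0\|^2=C\Var(H_0)$, and so
\[
\Var(H_n)+\gamma\sum_{l<n}\Var(H_l)\le C\Var(H_0).
\]

The same estimate holds on every sub-block. In particular $\Var(H_t)\le C\Var(H_l)$ for $l\le t$. Averaging over $l\in[r,t-1]$ gives $\Var(H_t)\le C\Var(H_r)/(\gamma(t-r))$. The variance therefore halves every $\lceil2C/\gamma\rceil$ layers, and $\Var(H_n)\le Ce^{-c\gamma n}\Var(H_0)$. \hfill$\square$

\bigskip
For Theorem \ref{B} we need a bound for multipliers on Sobolev spaces in the depth variable. It is in the spirit of \cite{St}, and \eqref{lor} below is a discrete form of the Sobolev--Lorentz inequality \cite{FS}. For a square summable sequence $(F_l)_{l\in\mathbb Z}$ in a Hilbert space, put
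\[
\|F\|_{(a)}^2=\int_{\mathbb T}\kappa(\omega)^a\Big|\sum_lF_le^{il\omega}\Big|^2d\omega,\qquad\kappa(\omega)=\gamma+|\omega|,
\]
where $\mathbb T$ is the interval of angles centered at $0$.

\begin{lemma}\label{mult}
Let $0<a<1$, and let $(T_l)_{l\in\mathbb Z}$ be a bounded sequence of operators. Suppose that for each $t>0$ one can make $n(t)$ cuts in $\mathbb Z$ so that $\|T_k-T_l\|\le t$ whenever $k,l$ lie in the same piece. Then, for either sign,
\[
\|(T_lF_l)\|_{(\pm a)}^2\le C_a\Big(\sup_l\|T_l\|^2+\int_0^\infty t\,n(t)^a\,dt\Big)\|F\|_{(\pm a)}^2 .
\]
\end{lemma}

\noindent\textbf{Proof.}
The negative sign follows from the positive one by duality, since $(T_l^*)$ satisfies the same hypothesis. We have $\sum_{k\ne0}|e^{ik\omega}-1|^2|k|^{-1-a}\asymp|\omega|^a$. So Parseval's identity gives
\[
\|F\|_{(a)}^2\asymp\gamma^a\sum_l|F_l|^2+[F]^2,\qquad[F]^2=\sum_{k\ne l}\frac{|F_k-F_l|^2}{|k-l|^{1+a}} .
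\]

Let $F_1^*\ge F_2^*\ge\cdots$ be the decreasing rearrangement of $(|F_l|)$. We first show that
\begin{equation}\label{lor}
U:=\sum_{i\ge1}i^{-a}(F_i^*)^2\le C[F]^2 .
\end{equation}
Let $k_i$ be the position of $F_i^*$. At least $2i$ positions within distance $2i$ of $k_i$ are not among $k_1,\dots,k_{2i}$. Hence $[F]^2\ge\sum_i(2i)^{-a}(F_i^*-F_{2i}^*)^2$. By monotonicity, $\sum_ii^{-a}(F_{2i}^*)^2\le2^{a-1}U$. The triangle inequality gives $U^{1/2}\le C[F]+2^{(a-1)/2}U^{1/2}$. Since $U<\infty$ and $a<1$, this proves \eqref{lor}.

Now write $T_kF_k-T_lF_l=T_l(F_k-F_l)+(T_k-T_l)F_k$. Only the second term needs an argument. Let $r_t(k)$ be the distance from $k$ to the nearest integer in another piece at level $t$, with $r_t=\infty$ if $n(t)=0$. Then
\[
\sum_{l\ne k}\frac{\|T_k-T_l\|^2}{|k-l|^{1+a}}=\int_0^\infty2t\sum_{l:\,\|T_k-T_l\|>t}|k-l|^{-1-a}\,dt\le C\int_0^\infty t\,r_t(k)^{-a}\,dt .
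\]
At most $2n(t)r$ integers $k$ have $r_t(k)\le r$. So the $i$th largest value of $r_t^{-a}$ is at most $(2n(t)/i)^a$. The rearrangement inequality and \eqref{lor} give $\sum_k|F_k|^2r_t(k)^{-a}\le Cn(t)^a[F]^2$. Integrating in $t$ finishes the proof. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{B}.}
By the spectral theorem,
\[
|f|_s^2=c_s\int_0^\infty t^{s-2}\min_g\big(t\|f-g\|^2+\D(g)\big)\,dt .
\]
So replacing $(P,\pi)$ by any $(P_l,\pi_l)$ changes $|f|_s^2$ by a factor of at most $\Lambda$. Consider a block $1,\dots,n$ with $V_\Phi(\pi)+V_\Psi(Q)\le\varepsilon$. For the rest of the proof, all norms are those of $(P_1,\pi_1)$.

\emph{Step 1: the equation.} Let $\mathcal H$ be the space of functions with $\pi_1$-mean zero, and let $\Pi$ be the projection onto it. Give the antisymmetric functions on edges the squared norm $\frac12\sum_{u,v}Q_1(u,v)|e(u,v)|^2$, and put $\nabla f(u,v)=f(v)-f(u)$. Then $\nabla^*$ takes values in $\mathcal H$, and $\Delta:=\nabla^*\nabla=I-P_1$. Moreover,
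\[
I-P_l=(1+\beta_l)\nabla^*(1+\alpha_l)\nabla,\qquad\alpha_l=\frac{Q_l}{Q_1}-1,\qquad\beta_l=\frac{\pi_1}{\pi_l}-1 .
\]
Outside the block set $P_l=P_1$, so that $\alpha_l=\beta_l=0$. For $l\ge0$ define
\[
h_l=\Pi P_l\cdots P_1f,\qquad e_l=\alpha_{l+1}\nabla h_l,\qquad y_l=\Delta h_l+\nabla^*e_l,\qquad b_l=\Pi\beta_{l+1}y_l ,
\]
and let these sequences vanish for $l<0$. Then $h_{l+1}=P_1h_l-\nabla^*e_l-b_l$ for $l\ge0$.

\emph{Step 2: resolvent estimates.} Let $\zeta=1+c_0\gamma$ and $z=\zeta e^{i\omega}$. Let $\mu$ be an eigenvalue of $\Delta$ on $\mathcal H$. By \eqref{spec}, if $c_0$ is small then $r=\zeta(1-\mu)$ satisfies $-1+c\le r\le1-\mu/2$. If $r\ge1/2$, we use $|1-re^{i\omega}|^2=(1-r)^2+4r\sin^2(\omega/2)$. Otherwise we use $|1-re^{i\omega}|\ge1-|r|\ge c$. In both cases
\begin{equation}\label{res}
|1-z(1-\mu)|\ge c(\mu+|\omega|)\ge c\kappa(\omega).
\end{equation}
Thus $R=(I-zP_1)^{-1}$, acting on $\mathcal H$, satisfies
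\begin{equation}\label{ops}
\|\Delta R\|+\|\nabla R\nabla^*\|\le C,\qquad\|\nabla R\|+\|R\nabla^*\|\le C\kappa^{-1/2}.
\end{equation}
Also $|1-z|\le C\kappa$. Since $|\omega|\le\kappa\le C(\mu+|\omega|)$, we have
\begin{equation}\label{integ}
\int_{\mathbb T}\frac{\kappa^a\,d\omega}{(\mu+|\omega|)^2}\le C_a\,\mu^{a-1},\qquad-1<a<1 .
\end{equation}

Write $\hat F=\sum_lF_lz^l$, and let $N_a(F)=\|(\zeta^lF_l)\|_{(a)}$. These quantities are finite for our four sequences, because $\zeta|1-\mu|<1$ and the dynamics after the block is that of $P_1$. The recursion gives
\begin{equation}\label{hat}
\hat h=R\,(h_0-z\nabla^*\hat e-z\hat b).
\end{equation}
Using $I-z\Delta R=(1-z)R$, we get
\[
\nabla\hat h=\nabla Rh_0-z\nabla R\nabla^*\hat e-z\nabla R\hat b,\qquad
\hat y=\Delta Rh_0+(1-z)R\nabla^*\hat e-z\Delta R\hat b .
\]
Bound the terms with $\hat e$ and $\hat b$ by \eqref{ops}. Bound the terms with $h_0$ by expanding in eigenfunctions and using \eqref{res} and \eqref{integ}, with $a=s$ and $a=s-1$. The result is
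\begin{equation}\label{lin}
N_s(\nabla h)+N_{s-1}(y)\le C\big(|h_0|_s+N_s(e)+N_{s-1}(b)\big).
\end{equation}

\emph{Step 3: absorbing the perturbation.} Within the block, $\|\alpha_k-\alpha_l\|_\infty\le\Lambda^2\|\log Q_k-\log Q_l\|_\infty$. In particular, all values and all increments of $\alpha$ are at most $t_\varepsilon=\Lambda^2\Psi^{-1}(\varepsilon)$. Cut at both ends of the block, and cut greedily inside it whenever the oscillation would exceed $t$. Each inner cut uses at least $\Psi(t/\Lambda^2)$ of the variation. So Lemma \ref{mult} applies to multiplication by $\alpha_{l+1}$ with
\[
n(t)\le2+\varepsilon/\Psi(t/\Lambda^2)\quad(t<t_\varepsilon),\qquad n(t)=0\quad(t\ge t_\varepsilon).
\]
The same holds for the operators $\Pi\beta_{l+1}$, with $\Phi$ in place of $\Psi$. Apply the lemma with exponent $s$ to the first sequence and with exponent $-(1-s)$ to the second. By \eqref{int},
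\[
N_s(e)\le\eta\,N_s(\nabla h),\qquad N_{s-1}(b)\le\eta\,N_{s-1}(y),
\]
where $\eta$ depends only on $\varepsilon,s,\Phi,\Psi,\Lambda$ and tends to $0$ with $\varepsilon$. For small $\varepsilon$, \eqref{lin} now yields
\begin{equation}\label{eb}
N_s(e)+N_{s-1}(b)\le C|h_0|_s .
\end{equation}

\emph{Step 4: returning to a single layer.} Let $\psi_i$ be an orthonormal eigenbasis of $\mathcal H$, with eigenvalues $\mu_i$ for $\Delta$. The functions $\nabla\psi_i/\sqrt{\mu_i}$ are also orthonormal. Denote coordinates in these systems by a superscript $i$. By \eqref{hat}, the number $\zeta^n(h_n^i-(1-\mu_i)^nh_0^i)$ is a Fourier coefficient of
\[
-z\,\frac{\sqrt{\mu_i}\,\hat e^i+\hat b^i}{1-z(1-\mu_i)} .
\]
Apply Cauchy--Schwarz, \eqref{res}, and \eqref{integ} with $a=-s$ and $a=1-s$. This gives
\[
\zeta^{2n}|h_n^i|^2\le2|h_0^i|^2+C\mu_i^{-s}\big(N_s(e^i)^2+N_{s-1}(b^i)^2\big).
\]
Multiply by $\mu_i^s$ and sum over $i$. Bessel's inequality and \eqref{eb} give $|h_n|_s^2\le C\zeta^{-2n}|h_0|_s^2$, which is the required block estimate. \hfill$\square$

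\bigskip\noindent\textbf{Proof of Theorem \ref{C}.}
On the path $\gamma\asymp N^{-2}$, so it suffices to prove the theorem with $N^{-2}$ in place of $\gamma$ and with $\varepsilon$ changed by a constant factor. In the formulas for waves below, $\pi$ is the usual number.

Fix a smooth function $G$ on $\mathbb R$ with $G(1/8)=0$, $G'>0$ on $(-\infty,3/4)$, and $G=1$ on $[3/4,\infty)$. Choose $K$ so that
\begin{equation}\label{G}
KG'-2|G''|+\varepsilon G\ge\varepsilon/2\qquad\text{on }[-1,2].
\end{equation}
This is possible: the inequality holds for every $K\ge0$ on a neighborhood of $[3/4,2]$, and $G'$ is bounded below on the rest of the interval.

Let $\eta>0$ be small. We will construct real trigonometric polynomials $X(t,\xi)$ and $M(t,\xi)$, of period $1$ and mean zero in $\xi$, such that
\[
w:=-\int_0^1MX_t\,d\xi\quad\text{does not depend on $t$, and }w\ge K .
\]
Let $Y$ be the periodic solution with mean zero of $Y_\xi=3(1+M)(X_t+w)$. The construction will ensure that $|M|+|X_\xi|+|Y|\le C\eta$. Writing $h=\min(1,|t-t'|)$, it will also ensure that
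\begin{equation}\label{mod}
\|M(t)-M(t')\|_\infty\le C\eta\,\Phi^{-1}(h),\qquad
\|X_\xi(t)-X_\xi(t')\|_\infty+\|Y(t)-Y(t')\|_\infty\le C\eta\,\Psi^{-1}(h).
\end{equation}
The second bound is required only in case (a). The constants do not depend on $\eta$ or $K$.

\emph{Step 1: the waves in case (a).} If $\Phi,\Psi$ have indices $p,q$, the $j$th term of the series is $2^{j(1-2/p-2/q+o(1))}$. Divergence therefore forces $p,q>2$. By Potter's bounds \cite[Theorems 1.5.6 and 1.5.12]{BGT}, there is $\delta>0$ such that $g=\Phi^{-1}$ and $g=\Psi^{-1}$ both satisfy
\begin{equation}\label{potter}
c\lambda^{1/2-\delta}g(h)\le g(\lambda h)\le C\lambda^{\delta}g(h),\qquad0<\lambda,h\le1 .
\end{equation}
Put $a_j=\eta\Psi^{-1}(4^{-j})$, $b_j=\eta\Phi^{-1}(4^{-j})$ and $\theta_j=2\pi2^j\xi+4^jt$. By \eqref{potter}, $2^ja_j\to\infty$ and
\begin{equation}\label{sums}
\sum_{j\le i}2^ja_j\le C2^ia_i,\qquad\sum_{j\ge0}a_j\min(1,4^jh)\le C\eta\,\Psi^{-1}(h)\quad(0<h\le1).
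\end{equation}
The same bounds hold for $b_j$ and $\Phi$. Define
\[
X=\sum_{j=j_0}^{j_1}a_j2^{-j}\sin\theta_j,\qquad M=-\sum_{j=j_0}^{j_1}b_j\cos\theta_j,\qquad\text{so that}\qquad w=\frac12\sum_{j=j_0}^{j_1}2^ja_jb_j .
\]
Choose $j_0$ with $2^ia_i\ge3K$ for all $i\ge j_0$. Let $j_1$ be the least index for which $w\ge K$; it exists because the series diverges. Each term of $w$ is at most twice the previous one. So either $j_1=j_0$ or $w\le3K$. In both cases $w\le C2^ia_i$ for $j_0\le i\le j_1$.

Expand $Y_\xi=3[X_t+(MX_t+w)+wM]$ into waves, and group them by the largest index $i$ involved. The constant terms cancel. A wave in group $i$ has spatial frequency at least $c2^i$ and time frequency at most $2\cdot4^i$. The amplitudes in group $i$ of $Y$ therefore sum to at most
\[
C\Big(a_i+a_i\sum_jb_j+b_i2^{-i}\sum_{j\le i}2^ja_j+b_i2^{-i}w\Big)\le Ca_i .
\]
The bounds on $M$, $X_\xi$ and $Y$ now follow from \eqref{sums}.

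\emph{Step 2: the waves in case (b).} Take an integer $J$ with $\eta^2\sqrt J\ge4\pi K$, and a large integer $R$. Put $\theta_j=2\pi R^j\xi+R^{2j}t$ for $1\le j\le J$. We use a recursion of Rudin--Shapiro type, as in \cite{Fo}. Let $A_0=0$, $B_0=1$ and
\[
A_j=A_{j-1}+J^{-1/2}e^{i\theta_j}\overline{B_{j-1}},\qquad B_j=B_{j-1}-J^{-1/2}e^{i\theta_j}\overline{A_{j-1}} .
\]
Then $|A_J|^2+|B_J|^2=(1+1/J)^J\le e$. Every phase in $A_J$ has the form $\theta_j+\sum_{k<j}\epsilon_k\theta_k$ with $\epsilon_k\in\{0,\pm1\}$. Distinct phases have distinct positive spatial frequencies, and the coefficient of $e^{i\theta_j}$ is $J^{-1/2}$. Define $X$ and $M$ by
\[
X_\xi=\eta\operatorname{Re}A_J,\qquad M=-\eta\sum_{j=1}^JR^{-j}\cos\theta_j .
\]
Orthogonality gives $w=\eta^2\sqrt J/(4\pi)\ge K$. The bound on $M$ in \eqref{mod} follows from $\sum_jR^{-j}\min(1,R^{2j}h)\le C\sqrt h$.

It remains to bound $Y$. Let $R\to\infty$ with $J$ fixed. For each phase $2\pi n\xi+\nu t$ of $A_J$ we have $\nu/n^2\to1$. So the antiderivative of $X_t$ in $\xi$ is $\eta(2\pi)^{-2}\operatorname{Im}A_J+o(1)$. Next, multiply the $k$th wave of $M$ by a wave of $X_t$ with largest index $j$. The amplitude is $O(R^{j-k})$. The spatial frequency is at least $cR^{\max(j,k)}$ if $j\ne k$, and it is zero or at least $R$ if $j=k$. The terms of frequency zero cancel against $w$. Hence the antiderivative of $MX_t+w+wM$ is $o(1)$, and $|Y|\le C\eta$ for large $R$.

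\emph{Step 3: the operators.} Fix $X$ and $M$, and let $N\to\infty$. For $x\in\mathbb Z$ put
\[
y_l(x)=x+NX(l/N^2,x/N),\qquad m_l(x)=1+M(l/N^2,x/N).
\]
For large $N$, the function $m_l$ has mean $1$ over a period. Let $v_l$ be the number for which $m_l(y_l-y_{l-1}+v_l)$ has mean zero. Then $Nv_l\to w$ uniformly in $l$. Let $g_l$ be the $N$-periodic solution with mean zero of
\[
g_l(x)-g_l(x-1)=3m_l(x)\big(y_l(x)-y_{l-1}(x)+v_l\big),
\]
and put
\[
c_l(x)=\frac{1+g_l(x)}{y_{l-1}(x+1)-y_{l-1}(x)} .
\]
For $0\le x<N$, give the edge $\{x,x+1\}$ and its mirror image the weight $c_l(x)$. Choose the loop weights so that node $x$ has total weight $3m_l(|x|)$ if $|x|<N$, and $2+\frac32(m_l(N)-1)$ if $|x|=N$. The node weights then sum to $6N+1$ for every $l$. Let $P_l$ be the random walk with these weights. The definition of $c_l$ gives the exact identity
\begin{equation}\label{drift}
P_ly_{l-1}(x)=y_{l-1}(x)+\frac{g_l(x)-g_l(x-1)}{3m_l(x)}=y_l(x)+v_l,\qquad0<x<N .
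\end{equation}

The quantities $g_l(x)$ and $y_{l-1}(x+1)-y_{l-1}(x)-1$ are values of trigonometric polynomials at $(l/N^2,x/N)$. Their frequencies lie in a fixed finite set, and their coefficients converge to those of $Y$ and $X_\xi$. So for large $N$ they obey the same bounds as $Y$ and $X_\xi$. Here we use that $h\le C\Psi^{-1}(h)$ for $h\le1$ in case (a).

All edge and loop weights are thus $1+O(\eta)$. Their logarithms are symmetric scores of size $O(\eta)$ that produce $P_l$ through \eqref{att}. By \eqref{mod}, with $h=\min(1,|k-l|/N^2)$,
\[
\|\log\pi_k-\log\pi_l\|_\infty\le C\eta\,\Phi^{-1}(h)\le\Phi^{-1}(\varepsilon h)
\]
if $\eta$ was chosen small enough in terms of $\varepsilon$. The last step uses \eqref{potter} in case (a) and is immediate in case (b). Hence $V_\Phi(\pi)\le\varepsilon L/N^2$. In case (a), $V_\Psi(Q)\le\varepsilon L/N^2$ follows in the same way.

\emph{Step 4: slow smoothing.} Put $F_l(x)=G(y_l(x)/N)$ for $0\le x\le N$. We may assume $|X|\le1/8$. Then $F_l(0)\le0$ and $F_l(N-1)=F_l(N)=1$. Also $|y_{l-1}(x')-y_l(x)|\le2$ whenever $|x'-x|\le1$. For $0<x<N$, expand $G$ at $\xi=y_l(x)/N$. By \eqref{drift} and \eqref{G},
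\[
P_lF_{l-1}(x)\ge G(\xi)+N^{-2}\big(KG'(\xi)-2|G''(\xi)|-o(1)\big)\ge(1-\varepsilon N^{-2})F_l(x),
\]
uniformly in $l$ and $x$. The resulting inequality also holds at $x=N$.

By symmetry $h_l=P_l\cdots P_1f$ is odd, so $h_l(0)=0$. Since $h_0\ge F_0$, induction gives $h_l\ge(1-\varepsilon N^{-2})^lF_l$ on $\{0,\dots,N\}$. As $F_L(x)=1$ for $x\ge7N/8$, we conclude that $\Var(h_L)\ge c(1-\varepsilon N^{-2})^{2L}$.

Finally, suppose that $(\Phi,\Psi)$ were smoothing, with constants $c,C$ for $\rho=1/3$ and $\Lambda=2$. Letting $L\to\infty$ in the example would give $c\le(C+1)\varepsilon$ for every small $\varepsilon$, a contradiction. \hfill$\square$

\bigskip\noindent\textbf{Proof of Corollary \ref{main}.}
(1) For finite $q$, condition \eqref{int} reads $1-2/p<s<2/q$. It has a solution $s\in(0,1)$ exactly when $1/p+1/q>1/2$. Otherwise the series in Theorem \ref{C}(a) diverges. For $q=\infty$, Theorem \ref{A} covers $p<2$. Theorem \ref{C}(b) covers $p\ge2$, because $V_p\le V_2$ when all distances are at most $1$.

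(2) Sufficiency is Theorem \ref{B} with $s=1/2$. For necessity, write
\[
\sum_{j\ge0}2^j\Phi^{-1}(4^{-j})^2=\int_0^{\Phi^{-1}(1)}2t\sum_{j\ge0:\ \Phi(t)<4^{-j}}2^j\,dt .
\]
The inner sum is comparable to $\Phi(t)^{-1/2}$. So if the integral in (2) diverges, Theorem \ref{C}(a) applies. \hfill$\square$

\bigskip\noindent\textbf{Proof of Proposition \ref{asym}.}
Let $K=\log^2N$. For $x\in\mathbb Z/N\mathbb Z$ put
\[
m_l(x)=1-\frac KN\sin\frac{4\pi(x+l/4)}N,\qquad P_l(x,x+1)=\frac1{2m_l(x)},\qquad P_l(x,x-1)=\frac1{4m_l(x)},
\]
and put the remaining mass on the diagonal. This is an attention matrix with the bounded scores $\log(P_l/P)$. Its stationary distribution is $m_l/N$, and its edge flows are $1/(2N)$ and $1/(4N)$. This gives the flow bounds and (1). Moreover,
\[
\|\log\pi_k-\log\pi_l\|_\infty\le C(K/N)\min(1,|k-l|/N).
\]
So $V_p(\pi)\le C_p(K/N)^pL/N$. As $\gamma\asymp N^{-2}$, this is (2).

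For (3), let $X_L,X_{L-1},\dots,X_0$ be the chain in which $X_{l-1}$ has law $P_l(X_l,\cdot)$. The law of $X_0$ is a row of $P_L\cdots P_1$. Put $Z_l=X_l+l/4$ modulo $N$. The step $Z_{l-1}-Z_l$ is bounded by $2$. Its conditional mean has the sign of $\sin(4\pi Z_l/N)$ and absolute value at least $\frac K{5N}|\sin(4\pi Z_l/N)|$.

Start with $Z_L$ within distance $1$ of $N/4$. To leave $(0,N/2)$, the process must cross $[N/16,3N/16]$ or $[5N/16,7N/16]$ against a drift of size at least $cK/N$. By Azuma's inequality, such a crossing in a given window of $n$ steps has probability at most
\[
2\exp\big(-c(N+nK/N)^2/n\big)\le2e^{-cK}.
\]
There are at most $L^2$ windows. Hence $X_0=Z_0$ lies in $(0,N/2)$ with probability at least $1-2L^2e^{-cK}$. The same argument, started near $3N/4$, keeps $X_0$ in the other half of the cycle. This proves (3). \hfill$\square$

\end{document}
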